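\documentclass[11pt,oneside]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hb}{\bar{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\textbf{Where anytime SGD goes under a constant step size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime SGD queries each stochastic gradient at the running average of its iterates. A result of Holland (2021) asserts that on a bounded domain, these queries approach the minimum even when the step size is held constant. We show that this is false, and determine what happens instead under additive i.i.d.\ noise. On a convex body, for any smooth convex objective and any step size, the queries converge to a deterministic point. Their distance to it obeys a time-uniform sub-Gaussian bound, without moment assumptions, truncation, or strong convexity. For isotropic noise and small steps, this point follows the central path of the entropic barrier of the domain. Without the projection, the queries do not converge at all. Their law tends to the Gibbs measure proportional to $\exp(-3R/(\beta\sigma^2))$, where $R$ is the objective, $\beta$ the step size, and $\sigma^2I$ the noise covariance. This limit is exact at a fixed step size, holds for every noise law with that covariance, and extends to non-convex objectives.
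\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a learner who wants to minimize an objective $R$ over a convex set $\HH\subseteq\RR^d$, and who sees only noisy gradients of $R$. The \emph{anytime} form of stochastic gradient descent \citep{cutkosky,joulani,nesterovshikhman} maintains two sequences,
\begin{align}\label{eqn:algo}
h_{t+1}=\Pi_{\HH}[h_t-\beta G_t],\qquad \hb_t=\frac1t\sum_{i=1}^t h_i,
\end{align}
where $\Pi_\HH$ is Euclidean projection and $G_t$ estimates $\nabla R(\hb_t)$. Its appeal is that the points being queried are also the points for which guarantees are proved.

\citet{holland} combines (\ref{eqn:algo}) with a truncation rule in order to handle heavy tails. For a convex $\lambda$-smooth objective on a bounded domain, Corollary 7 of that paper states an excess risk bound of order $1/(\beta T)+1/\sqrt T$ for \emph{every} $\beta\le1/\lambda$. This would be remarkable, since averaging alone would remove the noise and the step size would never need to shrink. It is also tempting to believe, as the related schedule-free methods work well with unexpectedly large steps \citep{defazio}. The statement is incorrect, as we show in section \ref{sec:bounded}, but it raises a natural question: \textit{if the step size is held fixed, where do the queries go?}

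Existing theory does not seem to give an answer, for two reasons. (a) The standard analyses of (\ref{eqn:algo}) and of its heavy-ball form \citep{cutkosky,joulani,sebbouh} yield upper bounds with a residual term proportional to $\beta$. These do not say whether the queries converge, or to what. (b) The finer theory of constant step sizes concerns ordinary SGD, which queries at $h_t$ and is a time-homogeneous Markov chain. There, the bias of the average has been expanded in $\beta$ under strong convexity and moment conditions \citep{dieuleveut}. Gibbs-type laws arise as approximations for $\beta\to0$, through diffusion models \citep{mandt}, large deviations \citep{azizian}, or rescaling around a minimizer \citep{zhang}. Feeding the average back into the oracle destroys time-homogeneity, and turns out to change the answers.

We answer the question for additive i.i.d.\ noise. On a bounded domain, $\hb_t$ converges at a sub-Gaussian rate to a deterministic point $h^\beta$, however heavy the tails are (Theorem \ref{thm:conv}). The boundary pushes this point inward even when the constraint is inactive. Under isotropic noise we identify the force: the procedure acts as an interior-point method for the entropic barrier of \citet{bubeckeldan}, although it only computes projections (Theorem \ref{thm:path}). On $\HH=\RR^d$, the same recursion is an asymptotically exact sampler from a Gibbs measure (Theorem \ref{thm:gibbs}). In contrast with the approximations in (b), this needs no limit in $\beta$. It also needs no convexity, no density for the noise, and no moments beyond the second. All proofs are in the appendix.

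\section{Preliminaries}\label{sec:prelims}

\paragraph{The feedback}
Throughout, $R:\RR^d\to\RR$ is $\lambda$-smooth, meaning that $\nabla R$ is $\lambda$-Lipschitz in the Euclidean norm for some $\lambda>0$. The point $h_1\in\HH$ is deterministic, and
\begin{align*}
G_t=\nabla R(\hb_t)+\xi_t,
\end{align*}
where the $\xi_t$ are independent copies of a random vector $\xi$. We call the noise \emph{non-degenerate} if its law is not concentrated on an affine hyperplane. We call it \emph{isotropic} if $\xi=\sigma\zeta$, where $\sigma>0$ and $\zeta$ has mean zero and identity covariance. When $\beta$ or $\sigma$ varies, the law of $\zeta$ stays fixed.

\paragraph{Truncation}
Given a horizon $T$ and anchors $\widetilde h,\widetilde g$, the procedure of \citet{holland} replaces $G_t$ by $\widetilde g$ whenever $\|G_t-\widetilde g\|$ exceeds a threshold. The threshold is at least $\lambda\|\widetilde h-\hb_t\|+c\sqrt T$, with $c>0$ independent of $T$. A replacement therefore requires $\|\xi_t\|>c\sqrt T-\|\widetilde g-\nabla R(\widetilde h)\|$. For fixed anchors and finite variance, this has probability $o(1/T)$ at each step. Hence the truncated and untruncated runs coincide with probability tending to one, and our limits for $\hb_T$, in probability or in law, hold for both. We work with the untruncated recursion.

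\paragraph{The entropic barrier}
A \emph{convex body} is a compact convex set with non-empty interior. We write $\Delta$ for its diameter. The \emph{entropic barrier} $B$ of a convex body $\HH$ is the Fenchel conjugate of $y\mapsto\log\int_\HH e^{\ip yh}dh$. It is smooth and strictly convex in the interior of $\HH$, and tends to infinity at the boundary. Let $M(y)$ be the mean of the density proportional to $e^{-\ip yh}$ on $\HH$. Then $M$ is a bijection from $\RR^d$ onto the interior of $\HH$, and
\begin{align}\label{eqn:duality}
h=M(y)\iff y=-\nabla B(h).
\end{align}
See \citet[Sec.~3]{bubeckeldan} for these facts.

\paragraph{Other notation}
We write $\Ent(Y)$ for the differential entropy of $Y$, and $\KL(Y\|\mu)$ for the relative entropy of its law with respect to $\mu$. The letter $C$ denotes finite constants that do not depend on $t$ and may change from line to line.

\section{Constant-step limits on a bounded domain}\label{sec:bounded}

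In this section $\HH$ is a convex body, $R$ is convex, the noise is non-degenerate, and $\beta>0$ is arbitrary.

\paragraph{A counterexample}
Take $\HH=[-1,1]$, $R(h)=(h-1/2)^2/2$ and $\beta=1=1/\lambda$, and let $\xi=\pm4$ with equal probability. Since $|h_t-R'(\hb_t)|\le5/2$, every step lands on an endpoint, and $h_{t+1}=-\xi_t/4$. Thus $\hb_t\to0$ almost surely, and the excess risk tends to $1/8$. With an exact anchor and large $T$, truncation never occurs. This contradicts Theorem 6 and Corollary 7 in the May 2021 version of \citep{holland}.

The error comes from Lemma 2 of that paper, which bounds $\sum_t\sup_{h,h'\in\HH}\ip{G_t-\nabla R(\hb_t)}{h-h'}$ by $O(\sqrt T)$. Its proof treats fixed $h$ and $h'$, whereas its application takes $h'=h_{t+1}$, which depends on $G_t$. In our example the sum equals $8T$. The example does not concern steps of order $T^{-1/2}$.

\paragraph{Frozen feedback}
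The queries move by at most $\Delta/t$ per step, while $h_t$ keeps making steps of constant size. Over long stretches, then, $h_t$ sees a nearly constant gradient. This suggests fixing $g\in\RR^d$ and studying the \emph{frozen walk}
\begin{align}\label{eqn:frozen}
w_k=\Pi_\HH[w_{k-1}-\beta(g+\xi_k)].
\end{align}
The drift provides no contraction, the boundary may be flat, and the noise may be discrete. Nevertheless, the walk forgets its starting point exponentially fast.

\begin{lem}\label{lem:frozen}
For every $g$ there are $C<\infty$ and $\varrho<1$ such that any two copies of (\ref{eqn:frozen}), started at points of $\HH$ and driven by the same noise, satisfy
\begin{align*}
\E\|w_k-w_k'\|\le C\varrho^k\|w_0-w_0'\|,\qquad k\ge0.
\end{align*}
The walk has a unique invariant law, and the mean $m(g)$ of this law is continuous in $g$.
\end{lem}

\paragraph{Convergence of the queries}
If the queries settle at $h$, then the long-run average of $(h_t)$ should equal both $h$ and $m(\nabla R(h))$. Our first main result confirms this.

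\begin{thm}[Anytime convergence without moments]\label{thm:conv}
The equation $h=m(\nabla R(h))$ has exactly one solution $h^\beta\in\HH$. There is a constant $C$, depending only on $\HH$, $R$, $\beta$ and the law of $\xi$, such that for every $0<\delta<1$, with probability at least $1-\delta$,
\begin{align*}
\|\hb_t-h^\beta\|\le C\sqrt{\frac{\log\log(3t)+\log(\delta^{-1})}{t}}\qquad\text{for all }t\ge1.
\end{align*}
\end{thm}

\noindent So the queries do satisfy a sub-Gaussian guarantee, but it is centered at $h^\beta$. The guarantee controls distance, although $R$ may be flat. The algorithm knows neither the horizon nor $\delta$, and the noise need not have a mean. In the counterexample, $\hb_t$ is essentially an average of random signs, so the law of the iterated logarithm shows that the dependence on $t$ is optimal.

The proof applies the anytime argument of \citep{cutkosky,joulani} to the tilted objective $R-\ip{\nabla R(h^\beta)}{\cdot}$. The comparator is a frozen walk driven by the same noise, so that the noise cancels from the regret. The fluctuations of the comparator are handled by the classical Poisson equation method \citep{benveniste}.

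\paragraph{Quality of the limit}
Moments of the noise enter only when we ask how good $h^\beta$ is.

\begin{lem}\label{lem:gap}
Suppose that $\E\xi=0$, and let $\mathcal E=\E\min\{\beta\|\xi\|^2/2,\ \Delta\|\xi\|\}$. Then
\begin{align*}
R(h^\beta)-\min_\HH R\le\mathcal E.
\end{align*}
If $\HH$ contains a ball of radius $r$ around a minimizer of $R$, then also $\|\nabla R(h^\beta)\|\le\mathcal E/r$.
\end{lem}

\noindent A finite moment of order $p\in(1,2]$ gives $\mathcal E=O(\beta^{p-1})$, and isotropic noise gives $\mathcal E\le d\beta\sigma^2/2$.

\section{Explicit limits under isotropic noise}\label{sec:explicit}

From here on the noise is isotropic. A general positive definite covariance $K$ is covered if one runs mirror descent with mirror map $\ip h{Kh}/2$, since the substitution $h\mapsto K^{1/2}h$ reduces that procedure to (\ref{eqn:algo}) with $\sigma=1$.

\subsection{With projection: the entropic central path}

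The \emph{central path} of $B$ consists of the minimizers of $R+\theta B$ for $\theta>0$.

\begin{thm}[Implicit barrier]\label{thm:path}
Let $\HH$ be a convex body, let $R$ be convex, and put $\theta=\beta\sigma^2/2$.
\begin{enumerate}
\item[(i)] If $\beta\to0$ with $\theta$ fixed, then $h^\beta$ converges to the minimizer of $R+\theta B$.
\item[(ii)] Suppose that $R$ has a minimizer in the interior of $\HH$. Let $h^\dagger$ minimize $B$ among the minimizers of $R$ on $\HH$. If $\beta\to0$ with $\sigma$ fixed, then
\begin{align*}
h^\beta\to h^\dagger\qquad\text{and}\qquad\nabla R(h^\beta)+\theta\nabla B(h^\beta)=o(\beta).
\end{align*}
If moreover $\nabla^2R(h^\dagger)$ exists and is invertible, then
\begin{align*}
h^\beta=h^\dagger-\frac{\beta\sigma^2}{2}\nabla^2R(h^\dagger)^{-1}\nabla B(h^\dagger)+o(\beta).
\end{align*}
\end{enumerate}
\end{thm}

\noindent When there are many minimizers, the domain selects one of them, regardless of the starting point and of the shape of the noise. When the Hessian is invertible, the first-order bias vanishes only if $h^\dagger$ is the centroid of $\HH$. Part (i) also shows that the constant in Lemma \ref{lem:gap} is sharp. Indeed, if $R$ is the sum of the coordinates on $[0,1]^d$, then the central path has excess risk $(1+o(1))d\theta$ as $\theta\to0$.

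Two earlier ideas meet here. \citet{bel} showed that projected SGD with Gaussian noise samples log-concave laws approximately. \citet{abernethy} showed that for linear objectives, the means of the annealing distributions trace the entropic central path. In Theorem \ref{thm:path}, the anytime feedback loop finds on its own the linear tilt whose mean solves the nonlinear barrier problem.

\subsection{Without projection: an exact Gibbs law}

When $\HH=\RR^d$, the frozen walk has no invariant law, and the behavior changes completely.

\begin{thm}[Exact sampling]\label{thm:gibbs}
Let $\HH=\RR^d$. Let $R$ be of class $C^3$, with bounded second and third derivatives, and with $R(h)\to\infty$ as $\|h\|\to\infty$. Assume one of the following:
\begin{enumerate}
\item[(a)] $R$ is convex and $\beta\le1/\lambda$;
\item[(b)] for some $a\in(0,1]$ and $b\in\RR$, we have $\ip{\nabla R(h)}h\ge aR(h)-b$ for all $h$, and $\beta\le a/(4\lambda)$.
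\end{enumerate}
Then, as $t\to\infty$, the law of $\hb_t$ converges weakly to the probability measure
\begin{align*}
\pi(dh)\propto\exp\left(-\frac{3R(h)}{\beta\sigma^2}\right)dh,
\end{align*}
and $\E R(\hb_t)\to\int R\,d\pi$.
\end{thm}

\noindent Condition (b) allows many local minima. For example, it covers $\|h\|^2$ plus any smooth function that is bounded along with its first three derivatives.

\begin{cor}\label{cor:dense}
In the setting of Theorem \ref{thm:gibbs}, the set of queries $\{\hb_t:t\ge1\}$ is almost surely dense in $\RR^d$.
\end{cor}

\noindent \citet[Sec.~5]{holland} suggests that on non-convex problems, the stability of the anytime queries might come at the expense of exploration. In the unconstrained setting above, there is no such loss in the long run.

The two regimes differ even for a positive definite quadratic. Without projection, the expected excess risk tends to exactly $d\beta\sigma^2/6$. With projection onto a ball of large radius $r$ about the origin, Lemma \ref{lem:gap} gives a limiting excess risk of $O(r^{-2})$. Thus the limits $r\to\infty$ and $t\to\infty$ do not commute, and an arbitrarily distant constraint eventually removes almost all of the error.

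\paragraph{Idea of the proof}
It is known that (\ref{eqn:algo}) without projection is a heavy-ball method \citep{sebbouh}. On the time scale $\tau=2\sqrt{\beta t}$, it formally becomes the equation $\ddot x+(3/\tau)\dot x+\nabla R(x)=0$ of \citet{su}, with added noise. The friction and the noise intensity both decay like $1/\tau$, and their ratio fixes the temperature $\beta\sigma^2/3$.

Three obstacles separate this heuristic from a proof. The friction vanishes, so relaxation takes longer and longer, and finite-time diffusion approximations do not suffice. The discretization error is of the same order as the friction. Finally, the law of the state may be discrete, so its relative entropy may always be infinite. We therefore track the entropy of the state after adding a small Gaussian vector, which is used only in the analysis. This vector is much larger than one noise increment, which makes the shape of the noise irrelevant (Lemma \ref{lem:gain}). Its position and velocity parts are negatively correlated, which produces dissipation in the position variable. The correlation plays the role of the mixed term in Villani's hypocoercivity method \citep{villani}.

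\section{Future directions}\label{sec:future}

Our results assume that the noise law does not depend on the query. Mini-batch noise usually does, and then the cancellation behind Theorem \ref{thm:conv} is no longer exact. It would be useful to know when the limit remains unique in that case. On the quantitative side, we have not controlled how the constant in Theorem \ref{thm:conv} depends on $\beta$ and $\HH$, and Theorem \ref{thm:gibbs} comes without a rate. Such estimates would show how fast the domain may grow if a constant step size is to yield convergence to a true minimizer. Finally, we do not know what replaces the entropic barrier when the variance is infinite.

\appendix

\section{Technical appendix}

\subsection{Reflected paths}\label{sec:reflect}

We use the following facts, due to \citet{tanaka} and collected in \citep[Secs.~2.1, 2.2 and 3.1]{bel}. Let $\HH$ be a convex body. Every piecewise continuous path $v$ starting in $\HH$ has a unique normal reflection $x=v+\varphi$ in $\HH$, where $\varphi$ has finite total variation $|\varphi|_S$ on each interval $[0,S]$. If $v$ is piecewise constant, then $x$ is obtained by projecting after each jump. Tanaka's inequality \citep[Lem.~1]{bel} implies that for two such paths,
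\begin{align}\label{eqn:tanaka}
\|x(S)-x'(S)\|^2\le D^2+4D\,(|\varphi|_S+|\varphi'|_S),\qquad D=\sup_{[0,S]}\|v-v'\|.
\end{align}
The reflection of standard Brownian motion with drift $-y/2$ has a unique stationary law, whose density on $\HH$ is proportional to $e^{-\ip yh}$.

\begin{lem}\label{lem:diffusion}
Let $M_\epsilon(y)$ be the stationary mean of $w_k=\Pi_\HH[w_{k-1}-\epsilon\zeta_k-\epsilon^2y/2]$, where the $\zeta_k$ are i.i.d.\ with mean zero and identity covariance. If $\epsilon\to0$ and $y_\epsilon\to y$, then $M_\epsilon(y_\epsilon)\to M(y)$.
\end{lem}

\subsection{Entropy and Fisher information}

The next lemma is a one-sided form of de Bruijn's identity \citep{stam} for non-Gaussian perturbations. What matters for us is its uniformity in $Z$.

\begin{lem}\label{lem:gain}
Let $Z,W,\zeta$ be independent, square-integrable random vectors in $\RR^n$. Suppose that $W$ is a non-degenerate centered Gaussian and that $\zeta$ has covariance $K$. Fix $\epsilon>0$, and let $e^{-\psi}$ be the density of $Y=Z+\sqrt{\epsilon s}\,W$. Then, as $s\to0$,
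\begin{align*}
\Ent(Y+s\zeta)-\Ent(Y)\ge\frac{s^2}2\E\ip{\nabla\psi(Y)}{K\nabla\psi(Y)}-o(s^2)\left(1+\E\|\nabla\psi(Y)\|^2\right),
\end{align*}
where the factor $o(s^2)$ does not depend on the law of $Z$.
\end{lem}

The following compactness statement takes the place of a log-Sobolev inequality.

\begin{lem}\label{lem:compact}
Let $H:\RR^n\to[0,\infty)$ be of class $C^1$ and tend to infinity at infinity. Suppose that $\|\nabla H\|^2\le CH$ and that $(1+H)e^{-H}$ is integrable, and let $\mu\propto e^{-H}$. Let $\mathcal P$ be a family of smooth positive densities under which $H$ is uniformly integrable. For every $\delta>0$ there is $\iota>0$ such that, for all $\rho\in\mathcal P$,
\begin{align*}
\int\|\nabla\log(\rho/\mu)\|^2\rho\le\iota\quad\Longrightarrow\quad\KL(\rho\|\mu)\le\delta.
\end{align*}
\end{lem}

\subsection{Detailed proofs}

In the proofs we write $x_t=\hb_t$, so that $x_{t+1}=x_t+(h_{t+1}-x_t)/(t+1)$.

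\subsubsection{Proofs for bounded domains}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
We show that two copies must move closer whenever the noise pushes far enough along the line joining them.

\paragraph{Step 1: a pathwise inequality}
Put $v_k=\beta(g+\xi_k)$ and $D_k=w_k-w_k'$, and assume $D_0\ne0$. Let $N_k=w_{k-1}-v_k-w_k$, and define $N_k'$ likewise. These are outer normals at $w_k$ and $w_k'$, so $\ip{N_k}{D_k}\ge0\ge\ip{N_k'}{D_k}$. Also $\|N_k\|\le\|v_k\|$. Since $D_{k-1}-D_k=N_k-N_k'$, we have
\begin{align*}
\|D_{k-1}\|^2-\|D_k\|^2\ge\|D_{k-1}-D_k\|^2+2\ip{N_k}{D_k}.
\end{align*}
In particular $\|D_k\|$ is non-increasing. Fix $n$, and set $q=1-\|D_n\|^2/\|D_0\|^2$ and $e=D_0/\|D_0\|$. Summing the last display gives
\begin{align*}
\max_{k\le n}\|D_k-D_0\|\le\sqrt{nq}\,\|D_0\|,\qquad0\le\sum_{k=1}^n\ip{N_k}{D_k}\le\frac{\|D_0\|^2}2.
\end{align*}
Hence $|\sum_k\ip{N_k}e|\le\Delta/2+\sqrt{nq}\sum_k\|v_k\|$. As $\sum_kv_k=w_0-w_n-\sum_kN_k$, it follows that
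\begin{align}\label{eqn:pathwise}
\Big|\sum_{k=1}^n\ip{v_k}e\Big|\le\frac{3\Delta}2+\sqrt{nq}\sum_{k=1}^n\|v_k\|.
\end{align}

\paragraph{Step 2: contraction}
By non-degeneracy, the support of $v_1$ contains a basis $v^{(1)},\ldots,v^{(d)}$. Choose $a>0$ such that every unit vector $e$ satisfies $|\ip{v^{(i)}}e|\ge2a$ for some $i$. Let $p>0$ be the smallest of the probabilities $\Prob\{\|v_1-v^{(i)}\|\le a\}$. Put $b=a+\max_i\|v^{(i)}\|$ and $n=\lceil2\Delta/a\rceil$.

With probability at least $p^n$, all of $v_1,\ldots,v_n$ lie within $a$ of the basis vector associated with $e$. On this event, the left side of (\ref{eqn:pathwise}) is at least $2\Delta$, so $q\ge\Delta^2/(4n^3b^2)$. Thus $\E\|D_n\|\le\varrho_0\|D_0\|$ for some $\varrho_0<1$ that does not depend on the starting points. Iterating gives the stated bound.

\paragraph{Step 3: the invariant law}
The $n$-step kernel is a strict contraction in the $1$-Wasserstein distance, so there is a unique invariant law $\nu_g$. The update is jointly Lipschitz in $(w,g)$, uniformly in the noise. Hence, if $g_j\to g$, every weak limit point of $(\nu_{g_j})$ is invariant for $g$. Compactness of $\HH$ gives $\nu_{g_j}\to\nu_g$, so $m$ is continuous.
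\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Lemma \ref{lem:frozen} and Brouwer's theorem, there is $z\in\HH$ with $z=m(\nabla R(z))$. We prove the bound with any such $z$ in place of $h^\beta$. This implies $x_t\to z$ almost surely, and therefore also uniqueness. Martingale differences below are centered given $\xi_1,\ldots,\xi_{t-1}$, and $\E_t$ denotes that conditional expectation.

\paragraph{Step 1: the corrector}
Let $g=\nabla R(z)$, and for the walk (\ref{eqn:frozen}) define
\begin{align*}
u(h)=\sum_{k\ge1}\big(\E[w_k\mid w_0=h]-z\big).
\end{align*}
The $k$th term is $C\varrho^k$-Lipschitz and has mean zero under the invariant law. Thus $u$ is bounded and Lipschitz on $\HH$, and the Markov property gives
\begin{align}\label{eqn:poisson}
\E[w_1-z+u(w_1)\mid w_0=h]=u(h).
\end{align}

\paragraph{Step 2: the tilted objective}
Let $f(x)=R(x)-R(z)-\ip g{x-z}$ and $a_t=\nabla f(x_t)$. Then $0\le f(x)\le\lambda\|x-z\|^2/2$, $\|a_t\|\le\lambda\|x_t-z\|$, and $\|a_{t+1}-a_t\|\le\lambda\Delta/t$. Convexity and smoothness give $f(x_t)+\ip{a_t}{z-x_t}\le-\|a_t\|^2/(2\lambda)$; see \citep[Thm.~2.1.5]{nesterov}. Combining this with the quadratic upper bound for $f(x_{t+1})$ around $x_t$, we get
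\begin{align}\label{eqn:tilt}
(t+1)f(x_{t+1})-tf(x_t)\le\ip{a_t}{h_{t+1}-z}-\frac{\|a_t\|^2}{2\lambda}+\frac Ct.
\end{align}
Define the comparator by $h_1'=h_1$ and $h_{t+1}'=\Pi_\HH[h_t'-\beta(g+\xi_t)]$, and put $D_t=h_t-h_t'$. Projections are firmly non-expansive, so $\|D_{t+1}\|^2\le\ip{D_{t+1}}{D_t-\beta a_t}$. Therefore
\begin{align}\label{eqn:regret}
\ip{a_t}{D_{t+1}}\le\frac{\|D_t\|^2-\|D_{t+1}\|^2}{2\beta}.
\end{align}
By (\ref{eqn:poisson}), $U_t'=h_{t+1}'-z+u(h_{t+1}')-u(h_t')$ is a bounded martingale difference. Since $a_t$ changes by $O(1/t)$ per step,
\begin{align}\label{eqn:comparator}
\ip{a_t}{h_{t+1}'-z}\le\ip{a_t}{U_t'}+\ip{a_t}{u(h_t')}-\ip{a_{t+1}}{u(h_{t+1}')}+\frac Ct.
\end{align}
Set $A_t=tf(x_t)+\|D_t\|^2/(2\beta)+\ip{a_t}{u(h_t')}$. Combining (\ref{eqn:tilt})--(\ref{eqn:comparator}) yields
\begin{align}\label{eqn:A}
A_{t+1}-A_t\le\ip{a_t}{U_t'}-\frac{\|a_t\|^2}{2\lambda}+\frac Ct.
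\end{align}

\paragraph{Step 3: the distance}
Let $S_t=t(x_t-z)+u(h_t)$, so that $S_{t+1}-S_t=h_{t+1}-z+u(h_{t+1})-u(h_t)$. The point $h_{t+1}$ is within $\beta\|a_t\|$ of $\Pi_\HH[h_t-\beta(g+\xi_t)]$. By (\ref{eqn:poisson}) and the Lipschitz property of $u$, we can write $S_{t+1}-S_t=U_t+b_t$, where $U_t$ is a bounded martingale difference and $\|b_t\|\le K\|a_t\|$ for a constant $K>0$. Expand $\|S_{t+1}\|^2$ and use
\begin{align*}
\frac{2\|S_t\|\|b_t\|}{t+1}\le\frac{\|S_t\|^2}{2t(t+1)}+2\|b_t\|^2.
\end{align*}
The result is
\begin{align}\label{eqn:S}
\frac{\|S_{t+1}\|^2}{t+1}-\frac{\|S_t\|^2}t\le\frac{2\ip{S_t}{U_t}}{t+1}-\frac{\|S_t\|^2}{4t^2}+2K^2\|a_t\|^2+\frac Ct.
\end{align}
Put $c=1/(4\lambda K^2)$ and $L_t=A_t+c\|S_t\|^2/t+C_0$, where $C_0$ is a constant large enough that $A_t+C_0\ge1$ always. The bounds on $f$ and $u$ give
\begin{align}\label{eqn:equiv}
1+c\|S_t\|^2/t\le L_t\le C(1+\|S_t\|^2/t),\qquad t\|x_t-z\|^2\le CL_t.
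\end{align}
When we add $c$ times (\ref{eqn:S}) to (\ref{eqn:A}), the terms in $\|a_t\|^2$ cancel. By (\ref{eqn:equiv}), there is then $c_1\in(0,1]$ with
\begin{align*}
L_{t+1}\le(1-c_1/t)L_t+C/t+V_t,
\end{align*}
where $V_t=\ip{a_t}{U_t'}+2c\ip{S_t}{U_t}/(t+1)$ is a martingale difference satisfying $V_t^2\le CL_t/t$.

\paragraph{Step 4: concentration}
For a small enough constant $\kappa>0$, Hoeffding's lemma gives
\begin{align*}
\E_te^{\kappa L_{t+1}}\le\exp\left[\left(1-\frac{c_1}{2t}\right)\kappa L_t+\frac Ct\right].
\end{align*}
By Jensen's inequality, $\ell_t=\log\E e^{\kappa L_t}$ satisfies $\ell_{t+1}\le(1-c_1/(2t))\ell_t+C/t$. Thus $(\ell_t)$ is bounded, uniformly in $h_1$. The same display shows that $\exp(\kappa L_t-\sum_{i<t}C/i)$ is a supermartingale. Its maximal inequality on a dyadic block gives
\begin{align*}
\Prob\Big\{\max_{2^j\le t<2^{j+1}}\kappa L_t>r\Big\}\le Ce^{-r},\qquad j\ge0.
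\end{align*}
Take $r=\log(2C(j+1)^2/\delta)$, sum over $j$, and apply (\ref{eqn:equiv}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $g=\nabla R(h^\beta)$ and start (\ref{eqn:frozen}) from its invariant law, whose mean is $h^\beta$. For $v\in\HH$, the optimality condition for the projection gives
\begin{align*}
2\beta\ip{g+\xi_1}{w_1-v}\le\|w_0-v\|^2-\|w_1-v\|^2-\|w_0-w_1\|^2.
\end{align*}
Take expectations, using stationarity and $\E\ip{\xi_1}{w_0-v}=0$, to get
\begin{align*}
\ip g{h^\beta-v}\le\E\left[\ip{\xi_1}{w_0-w_1}-\frac{\|w_0-w_1\|^2}{2\beta}\right]\le\mathcal E.
\end{align*}
For a minimizer $h^*$ of $R$ on $\HH$, convexity gives $\ip g{h^\beta-h^*}\ge R(h^\beta)-R(h^*)\ge0$. The first claim follows from $v=h^*$. The second follows from $v=h^*-rg/\|g\|$ when $g\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Put $\epsilon=\beta\sigma$ and $y_\beta=\nabla R(h^\beta)/\theta$. The equation defining $h^\beta$ becomes $h^\beta=M_\epsilon(y_\beta)$, and $\epsilon\to0$ in both parts. The vectors $y_\beta$ are bounded. In part (i) this is because $\theta$ is fixed. In part (ii), Lemma \ref{lem:gap} gives $\|y_\beta\|\le d/r$ for some $r>0$. Let $(x,y)$ be any limit point of $(h^\beta,y_\beta)$. By Lemma \ref{lem:diffusion} and (\ref{eqn:duality}), $x$ is an interior point and $y=-\nabla B(x)$.

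In part (i) we also have $y=\nabla R(x)/\theta$. Thus $x$ is the unique minimizer of the strictly convex function $R+\theta B$.

In part (ii), $\nabla R(x)=\lim\theta y_\beta=0$, so $x$ minimizes $R$. For every minimizer $h^*\in\HH$, convexity gives $\ip{y_\beta}{h^\beta-h^*}\ge0$. In the limit, $\ip{\nabla B(x)}{h^*-x}\ge0$, which shows that $x=h^\dagger$. Hence $h^\beta\to h^\dagger$ and $y_\beta\to-\nabla B(h^\dagger)$. The remaining claims follow from the continuity of $\nabla B$ and a first-order expansion of $\nabla R$ at $h^\dagger$.
\end{proof}

\subsubsection{Proofs for the unconstrained case}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
We first normalize. Put $\ell=\beta\sigma/\sqrt3$, and replace $h_t$ by $h_t/\ell$, $R$ by $3R(\ell\,\cdot)/(\beta\sigma^2)$, and $\xi$ by $\beta\xi/\ell$. We may then assume that $\beta=1$ and $\sigma^2=3$; the new smoothness constant is the old $\beta\lambda$. We may also assume that $\min R=0$, and in case (a) that $R(0)=0$. Then $\|\nabla R\|^2\le2\lambda R$. Integrating along rays shows that $R$ grows at least linearly in case (a), and at least like $\|x\|^a$ in case (b). In particular, $(1+R)e^{-R}$ is integrable.

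Let $s_t=(t+1)^{-1/2}$, $p_t=s_t(h_{t+1}-x_t)$ and $Z_t=(x_t,p_t)$. We abbreviate $s=s_t$ and $s'=s_{t+1}=s+O(s^3)$. The recursion becomes
\begin{align*}
Z_{t+1}=\Phi(Z_t)-s'(0,\xi_{t+1}),\qquad\Phi(x,p)=\big(x+sp,\ \kappa p-s'\nabla R(x+sp)\big),
\end{align*}
where
\begin{align*}
\kappa=\frac{t}{\sqrt{(t+1)(t+2)}}=1-\tfrac32s^2+O(s^4).
\end{align*}
Here $\xi_{t+1}$ is independent of $Z_t$, and $\Phi$ is a diffeomorphism with Jacobian determinant $\kappa^d$. Each $Z_t$ is square-integrable. Let $H(x,p)=R(x)+\|p\|^2/2$ and $\mu\propto e^{-H}$. We show that $(H(Z_t))$ is uniformly integrable and that $Z_t$ converges in law to $\mu$. Together these prove the theorem.

\paragraph{Step 1: uniform integrability}
Put $(\omega,c)=(1,1)$ in case (a) and $(\omega,c)=(1/2,a/4)$ in case (b). In both cases,
\begin{align}\label{eqn:dissip}
\nabla^2R\succeq-(1-\omega)I,\qquad\omega\ip{\nabla R(x)}x-\tfrac12\|\nabla R(x)\|^2\ge cR(x)-C.
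\end{align}
In case (a) this uses $\ip{\nabla R(x)}x\ge R(x)+\|\nabla R(x)\|^2/(2\lambda)$ and $\lambda\le1$. In case (b) it uses $\|\nabla R\|^2\le2\lambda R$ and $\lambda\le a/4$.

Write $v_t=h_{t+1}-x_t$ and $n=t+1$, and define $V_t$ by
\begin{align*}
tV_t=tR(x_t)+\tfrac12\|v_t+\omega x_t\|^2+\tfrac{\omega(1-\omega)}2\|x_t\|^2.
\end{align*}
Let $w=(t/n)v_t+\omega x_{t+1}$ and $y=w-\nabla R(x_{t+1})$, so that $v_{t+1}+\omega x_{t+1}=y-\xi_{t+1}$. Let $V^\circ$ be the value that $V_{t+1}$ would take if $\xi_{t+1}$ were zero. Then $\|y\|^2\le2nV^\circ$ and
\begin{align*}
V_{t+1}=V^\circ+j_1+j_2,\qquad j_1=-\ip y{\xi_{t+1}}/n,\qquad j_2=\|\xi_{t+1}\|^2/(2n).
\end{align*}
Since $x_{t+1}=x_t+v_t/n$, expanding the squares and using the Hessian bound in (\ref{eqn:dissip}) give
\begin{align*}
\tfrac12\|w\|^2+\tfrac{\omega(1-\omega)}2\|x_{t+1}\|^2&\le\tfrac12\|v_t+\omega x_t\|^2+\tfrac{\omega(1-\omega)}2\|x_t\|^2-\tfrac{1-\omega}{2n}\|v_t\|^2,\\
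tR(x_{t+1})&\le tR(x_t)+\ip{\nabla R(x_{t+1})}{(t/n)v_t}+\tfrac{1-\omega}{2n}\|v_t\|^2.
\end{align*}
Adding these and using the second part of (\ref{eqn:dissip}), we obtain $nV^\circ\le tV_t+(1-c)R(x_{t+1})+C$. As $R(x_{t+1})\le V^\circ$, it follows that
\begin{align}\label{eqn:Vcirc}
V^\circ\le\frac t{t+c}V_t+\frac c{t+c}\,C.
\end{align}
Since $\E(j_1+j_2)=3d/(2n)$, this already shows that $\E V_t$ and $\E V^\circ$ are bounded.

For $K\ge1$, define a convex function $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(r)=\min\{r/K,1\}$. Its first-order Taylor remainder for an increment $j$ is at most $\min\{j^2/(2K),|j|\}$. For $j=j_1+j_2$, this is at most $2j_1^2/K+2\min\{j_2^2,j_2\}$. We have $\E j_1^2\le C/n$, and $\E\min\{j_2^2,j_2\}=o(1/n)$ by dominated convergence. Using $\chi'(V^\circ)\le V^\circ/K$, and applying convexity of $\chi$ to (\ref{eqn:Vcirc}), we get
\begin{align*}
\E\chi(V_{t+1})\le\frac t{t+c}\E\chi(V_t)+\frac{C/K+o(1)}t,
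\end{align*}
with $C$ independent of $K$. Hence $\limsup_t\E\chi(V_t)\le C/K$. Since $\chi(r)\ge r/2$ for $r\ge K$, the sequence $(V_t)$ is uniformly integrable.

In case (b), $H(Z_t)\le CV_t$. In case (a), $H(Z_t)\le CV_t+\|x_t\|^2/t$. There $\|h_{i+1}\|^2\le2iV_i$, so $\|x_t\|^2/t\le\|h_1\|^2+(2/t)\sum_{i<t}V_i$. In either case $(H(Z_t))$ is uniformly integrable.

\paragraph{Step 2: the energy balance}
Define
\begin{align*}
\Gamma(x,p)=\ip p{\nabla R(x)},\qquad J(x,p)=\ip p{\nabla^2R(x)p}-\|\nabla R(x)\|^2.
\end{align*}
With $r=\|p\|^2\min\{1,s\|p\|\}$, Taylor's theorem gives
\begin{align*}
R(x+sp)&=R(x)+s\Gamma+\tfrac{s^2}2\ip p{\nabla^2R(x)p}+O(s^2r),\\
\ip p{\nabla R(x+sp)}&=\Gamma+s\ip p{\nabla^2R(x)p}+O(sr).
\end{align*}
Also $\|\nabla R(x+sp)\|^2=\|\nabla R(x)\|^2+O(sH)$. At $(x,p)=Z_t$ we have $\E r\to0$ by Step 1. Substituting into the recursion, we find
\begin{align}
\label{eqn:energy}
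\E H(Z_{t+1})-\E H(Z_t)&=s^2\E\left[\tfrac32(d-\|p_t\|^2)-\tfrac12J(Z_t)\right]+o(s^2),\\
\label{eqn:virial}
s'\E\Gamma(Z_{t+1})-s\E\Gamma(Z_t)&=s^2\E J(Z_t)+o(s^2).
\end{align}

\paragraph{Step 3: the entropy balance}
Fix $\epsilon\in(0,1]$. From now on, $o(\cdot)$ refers to $t\to\infty$ with $\epsilon$ fixed, while $C$ and $O(\cdot)$ are uniform in $\epsilon$. Let $W=(W_x,W_p)$ be a centered Gaussian vector, independent of the noise, with covariance
\begin{align*}
\Sigma=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}.
\end{align*}
Put $\eta_t=\sqrt{\epsilon s_t}$ and $\eta=\eta_{t+1}$, and define
\begin{align*}
Y_t=Z_t+\eta_tW,\qquad\widetilde Y=(X,P)=\Phi(Z_t)+\eta W.
\end{align*}
Thus $Y_{t+1}=\widetilde Y-s'(0,\xi_{t+1})$. Let $e^{-\psi}$ be the density of $\widetilde Y$. The function $\psi$ is smooth, bounded below, and of at most quadratic growth. Write $(\psi_x,\psi_p)=\nabla\psi(\widetilde Y)$ and $\mathcal J=\E\|\nabla\psi(\widetilde Y)\|^2$. Differentiating the Gaussian convolution gives $\E[W\mid\widetilde Y]=\eta\Sigma\nabla\psi(\widetilde Y)$. In particular $\mathcal J<\infty$, and
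\begin{align}\label{eqn:tweedie}
\E[W_x\mid\widetilde Y]=\eta(2\psi_x-\psi_p),\qquad\E[W_p\mid\widetilde Y]=\eta(2\psi_p-\psi_x).
\end{align}
Since relative entropy is non-negative,
\begin{align}\label{eqn:cross}
\Ent(Y_t)+d\log\kappa=\Ent(\Phi(Y_t))\le\E\psi(\Phi(Y_t)).
\end{align}

We compare the right side with $\Ent(\widetilde Y)=\E\psi(\widetilde Y)$. Condition on $Z_t$, and write $\Phi(Y_t)=\Phi(Z_t)+\eta T(W)$. The inverse $S$ of the map $T$ is given by
\begin{align*}
S(w)_p=\frac{\eta}{\eta_t\kappa}\big(w_p-s'b(w)_p\big),\qquad S(w)_x=\frac\eta{\eta_t}w_x-sS(w)_p,
\end{align*}
where
\begin{align*}
b(w)=\left(w_p,\ \frac{\nabla R(x_{t+1})-\nabla R(x_{t+1}+\eta w_x)}\eta\right).
\end{align*}
The field $b$ is divergence-free and satisfies $\|b(w)\|\le C\|w\|$. As $\eta/\eta_t=1+O(s^2)$, we have $S(w)=w-sb(w)+O(s^2\|w\|)$, and $S$ has constant Jacobian determinant $1+O(s^2)$. These bounds are uniform in $Z_t$. The density of $T(W)$ with respect to the law of $W$ is therefore
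\begin{align*}
1+s\ip{\Sigma^{-1}w}{b(w)}+s^2q(w),\qquad|q(w)|\le C(1+\|w\|^4)e^{Cs\|w\|^2}.
\end{align*}
The middle term has mean zero because $b$ is divergence-free. Hence $q(W)$ has mean zero, and its second moment is bounded for large $t$. Integrate $\psi(\Phi(Z_t)+\eta w)$ against this density. Use Gaussian integration by parts on the middle term, and the Cauchy--Schwarz and Gaussian Poincar\'e inequalities on the last. Averaging over $Z_t$ gives
\begin{align}\label{eqn:transport}
\E\psi(\Phi(Y_t))\le\Ent(\widetilde Y)+s\eta\E\ip{\nabla\psi(\widetilde Y)}{b(W)}+Cs^2\eta\sqrt{\mathcal J}.
\end{align}

Let $A=\nabla^2R(X)$. Since $X=x_{t+1}+\eta W_x$, a Taylor expansion at $X$ gives $b(W)_p=-AW_x+\eta e$, where
\begin{align*}
e=\int_0^1(1-r)\,\nabla^3R(X-r\eta W_x)[W_x,W_x]\,dr,\qquad\|e\|\le C\|W\|^2.
\end{align*}
By (\ref{eqn:tweedie}), $\E\ip{\nabla\psi(\widetilde Y)}{b(W)}=-\eta Q$, where
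\begin{align*}
Q=\E\left[\|\psi_x\|^2+2\ip{\psi_p}{(A-I)\psi_x}-\ip{\psi_p}{A\psi_p}-\ip{\psi_p}e\right].
\end{align*}
Note that $|Q|\le C(1+\mathcal J)$ and $s\eta^2=(1+o(1))\epsilon s^2$. We now combine (\ref{eqn:cross}) and (\ref{eqn:transport}), and apply Lemma \ref{lem:gain} to the step from $\widetilde Y$ to $Y_{t+1}$. This yields
\begin{align}\label{eqn:entropy}
\Ent(Y_{t+1})-\Ent(Y_t)\ge s^2\left[\tfrac32\E\|\psi_p\|^2-\tfrac32d+\epsilon Q-o(1)(1+\mathcal J)\right].
\end{align}

\paragraph{Step 4: relative Fisher information}
Put
\begin{align*}
\mathcal I_x=\E\|\psi_x-\nabla R(X)\|^2,\qquad\mathcal I_p=\E\|\psi_p-P\|^2.
\end{align*}
Their sum $\mathcal I$ is the Fisher information of $\widetilde Y$ relative to $\mu$. We have $H(\widetilde Y)\le C(H(Z_t)+\|W\|^2)$. Thus $H(\widetilde Y)$ is uniformly integrable jointly in $t$ and $\epsilon$, and $\mathcal J\le2\mathcal I+C$.

We use the identity $\E[\partial_i\psi(\widetilde Y)\,f(\widetilde Y)]=\E\partial_if(\widetilde Y)$, valid when $f$ is $C^1$ and both $f$ and $\nabla f$ grow at most linearly. It gives
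\begin{align}\label{eqn:parts}
\E\|\psi_p\|^2=\mathcal I_p+2d-\E\|P\|^2,\qquad\E\|\psi_x\|^2=\mathcal I_x+\E\left[2\tr A-\|\nabla R(X)\|^2\right].
\end{align}
It also gives $\E[\psi_p\mid X]=0$.

Write $\approx$ for equality up to an error $O\big(\mathcal I_p+\sqrt{\mathcal I_p}+\sqrt{\mathcal I_p\mathcal I_x}\big)+o(1)$. By Cauchy--Schwarz, exchanging $\psi_p$ and $P$ in any of the expectations below incurs an error of this size. Let $k=\nabla\tr\nabla^2R$, which is bounded and continuous. Then $\E\ip P{k(X)}\approx\E\ip{\psi_p}{k(X)}=0$, and
\begin{align*}
\E\ip{\psi_p}{(A-I)\psi_x}&\approx\E\ip P{(A-I)\psi_x}=\E\ip P{k(X)}\approx0,\\
\E\ip{\psi_p}{A\psi_p}&\approx\E\ip P{A\psi_p}=\E\tr A,\\
\E\ip P{AP}&\approx\E\ip P{A\psi_p}=\E\tr A,\\
\E\ip{\psi_p}e&\approx\E\ip Pe=\E\ip P{k(X)}+o(1)\approx0.
\end{align*}
The equality in the last line needs justification. Since $(x_t)$ is tight and $\nabla^3R$ is bounded and continuous, both $e-\frac12\nabla^3R(x_{t+1})[W_x,W_x]$ and $k(X)-k(x_{t+1})$ tend to zero in $L^2$. Also, $P$ differs from a function of $Z_t$ by $\eta W_p$. Finally, the conditional mean of $\frac12\nabla^3R(x_{t+1})[W_x,W_x]$ given $Z_t$ is $k(x_{t+1})$.

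Since $\widetilde Y-Z_t\to0$ in $L^2$, Step 1 gives $\E J(\widetilde Y)=\E J(Z_t)+o(1)$ and $\E\|P\|^2=\E\|p_t\|^2+o(1)$. Collecting terms, we conclude that
\begin{align}\label{eqn:Q}
Q\approx\mathcal I_x+\E\left[\tr A-\|\nabla R(X)\|^2\right]\approx\mathcal I_x+\E J(Z_t).
\end{align}

\paragraph{Step 5: decay of the free energy}
Define
\begin{align*}
F_t=\E H(Z_t)-\Ent(Y_t)+\left(\tfrac12+\epsilon\right)s_t\E\Gamma(Z_t)+\log\int e^{-H}.
\end{align*}
Then $F_t=\KL(Y_t\|\mu)+o(1)$. Adding independent noise increases entropy, so we also have $F_{t+1}\le\KL(\widetilde Y\|\mu)+o(1)$. Now combine (\ref{eqn:energy}), (\ref{eqn:virial}), and (\ref{eqn:entropy})--(\ref{eqn:Q}). The terms in $J$, $d$ and $\|p_t\|^2$ cancel, leaving
\begin{align*}
\frac{F_{t+1}-F_t}{s^2}\le-\tfrac32\mathcal I_p-\epsilon\mathcal I_x+C\epsilon\left(\mathcal I_p+\sqrt{\mathcal I_p}+\sqrt{\mathcal I_p\mathcal I_x}\right)+o(1)(1+\mathcal I).
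\end{align*}
The two square-root terms together are at most $\mathcal I_p/2+C\epsilon^2(1+\mathcal I_x)$. Hence there are constants $\epsilon_0>0$ and $C_1$ such that, for each $\epsilon\le\epsilon_0$ and all large $t$,
\begin{align}\label{eqn:decay}
F_{t+1}-F_t\le\frac{\epsilon}{t+1}\left(C_1\epsilon-\frac{\mathcal I}2\right).
\end{align}

Fix $\delta>0$. Let $\iota$ be given by Lemma \ref{lem:compact} for the family of all laws of $\widetilde Y$, over all $t$ and all $\epsilon\le1$. Then choose $\epsilon\le\epsilon_0$ with $C_1\epsilon\le\iota/4$. For each large $t$ there are two cases. If $\mathcal I\le\iota$, then $F_{t+1}\le2\delta$. Otherwise, (\ref{eqn:decay}) gives $F_{t+1}\le F_t-\epsilon\iota/(4(t+1))$. Since $(F_t)$ is bounded below and the harmonic series diverges, the first case occurs for some large $t$. From then on, $F_t\le2\delta$ in both cases.

Thus $\limsup_t\KL(Y_t\|\mu)\le2\delta$. Let $f$ be Lipschitz with $|f|\le1$. Pinsker's inequality and $\eta_t\to0$ give
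\begin{align*}
\limsup_{t\to\infty}\Big|\E f(Z_t)-\int f\,d\mu\Big|\le2\sqrt\delta.
\end{align*}
The left side does not depend on $\epsilon$ or $\delta$, so it is zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
The preceding proof is unaffected if $\xi_1,\ldots,\xi_m$ are held fixed. So, for an open ball $O$ and the event $E=\{x_t\in O\text{ for some }t\}$, we have $\Prob(E\mid\xi_1,\ldots,\xi_m)\ge\pi(O)>0$ for every $m$. By L\'evy's zero--one law, $E$ holds almost surely. Apply this to a countable base of balls.
\end{proof}

\subsubsection{Proofs of the helper results}

\begin{proof}[Proof of Lemma \ref{lem:diffusion}]
Start each walk from its invariant law, and pass to a subsequence along which these laws converge to some $\nu$. Fix $S>0$. The paths
\begin{align*}
v_\epsilon(\tau)=w_0-\sum_{k\le\tau/\epsilon^2}(\epsilon\zeta_k+\epsilon^2y_\epsilon/2)
\end{align*}
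converge in law, by Donsker's theorem, to a Brownian motion $v$ with drift $-y/2$ and initial law $\nu$. By the Skorokhod representation theorem, we may assume that they converge uniformly on $[0,S]$, almost surely.

The reflection $x_\epsilon=v_\epsilon+\varphi_\epsilon$ is the projected walk. Its correction has variation $|\varphi_\epsilon|_S=\sum_{k\le S/\epsilon^2}\|N_k\|$, where $N_k$ is the vector removed by the $k$th projection. Let $\HH$ contain the ball of radius $r$ about $z$. Since $N_k$ is an outer normal, $\ip{N_k}{w_k-z}\ge r\|N_k\|$, and so
\begin{align*}
2r\|N_k\|\le\|w_{k-1}-\epsilon\zeta_k-\epsilon^2y_\epsilon/2-z\|^2-\|w_k-z\|^2.
\end{align*}
By stationarity, $\E\|N_k\|\le C\epsilon^2$, and hence $\E|\varphi_\epsilon|_S\le CS$. By (\ref{eqn:tanaka}), $x_\epsilon(S)$ converges in probability to the reflection of $v$ at time $S$, which therefore has law $\nu$. As $S$ was arbitrary, $\nu$ is the stationary law described in section \ref{sec:reflect}. Its mean is $M(y)$.
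\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Let $E=\{\|\zeta\|\le L\}$. Entropy is concave and increases under convolution. The entropy gain from $\zeta$ is therefore at least $\Prob(E)$ times the gain from $\zeta$ conditioned on $E$. As $L\to\infty$, we have $\Prob(E)\operatorname{Cov}(\zeta\mid E)\to K$. It thus suffices to treat bounded $\zeta$. Constants below may depend on $\epsilon$ and on the laws of $W$ and $\zeta$, but not on $Z$ or $s$.

Put $\eta=\sqrt{\epsilon s}$ and $\rho=e^{-\psi}$. Let $\rho_\zeta=\rho(\cdot-s\zeta)$ and $\bar\rho=\E\rho_\zeta$. The gain equals
\begin{align*}
\E\KL(\rho_\zeta\|\bar\rho)=\E\int\bar\rho\,\phi\big(\sqrt{\rho_\zeta/\bar\rho}\big),\qquad\phi(r)=2r^2\log r-r^2+1.
\end{align*}
Fix $\gamma\in(0,1)$. Since $\phi\ge0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=4$, we have
\begin{align*}
\phi(r)\ge(2-\gamma)(r-1)^2-C_\gamma(r^2-1)^6,\qquad r\ge0.
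\end{align*}
Let $\zeta'$ be an independent copy of $\zeta$. The densities $\rho_\zeta$ and $\bar\rho$ are mixtures, over $(Z,\zeta')$, of Gaussians of scale $\eta$ centered at $Z+s\zeta$ and $Z+s\zeta'$ respectively. The divergence $\int\bar\rho\,(\rho_\zeta/\bar\rho-1)^6$ is jointly convex in the two densities. For small $s$, it is therefore at most $C(s/\eta)^6=O(s^3)$.

For the quadratic term, let $f=\sqrt\rho$, with unitary Fourier transform $\widehat f$. A mean square deviation is at least the variance, so Plancherel's theorem gives
\begin{align*}
\E\int\big(\sqrt{\rho_\zeta}-\sqrt{\bar\rho}\big)^2&\ge\int\E\left[1-\cos(s\ip k{\zeta-\zeta'})\right]|\widehat f(k)|^2dk\\
&\ge\int\left(s^2\ip k{Kk}-\gamma s^2\|k\|^2-C_\gamma s^6\|k\|^6\right)|\widehat f(k)|^2dk.
\end{align*}
Since $\nabla f=-f\nabla\psi/2$, the first two terms contribute
\begin{align*}
\frac{s^2}4\E\left[\ip{\nabla\psi(Y)}{K\nabla\psi(Y)}-\gamma\|\nabla\psi(Y)\|^2\right].
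\end{align*}
For the third, note that $\eta^{|\alpha|}(\partial^\alpha\rho/\rho)(Y)$ is the conditional expectation, given $Y$, of a fixed polynomial in $W$. All its moments are therefore bounded. Each third derivative of $f$ is $f$ times a linear combination of products of the ratios $\partial^\alpha\rho/\rho$, of total order three. H\"older's inequality gives $\int\|k\|^6|\widehat f|^2\le C\eta^{-6}$, so the third term is $O(s^3)$. Since $\gamma$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Take $\rho_j\in\mathcal P$ whose Fisher information relative to $\mu$ tends to zero. It suffices to show that $\KL(\rho_j\|\mu)\to0$ along a subsequence. The functions $f_j=\sqrt{\rho_j/\mu}$ satisfy $\int f_j^2d\mu=1$ and $\int\|\nabla f_j\|^2d\mu\to0$. By Rellich's theorem, a subsequence converges to a constant, locally in $L^2$ and almost everywhere. The family $\mathcal P$ is tight, so the constant is $1$ and $\rho_j\to\mu$ in $L^1$. Uniform integrability then gives $\int H\rho_j\to\int H\mu$.

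Since $\|\nabla H\|^2\le CH$, the functions $\sqrt{\rho_j}$ are bounded in the Sobolev space $W^{1,2}(\RR^n)$. Hence $(\rho_j)$ is bounded in $L^q$ for some $q>1$. Together with convergence in $L^1$, this implies that the integral of the positive part of $\rho_j\log\rho_j$ converges to that of $\mu\log\mu$. Fatou's lemma applies to the negative part, so $\limsup_j\int\rho_j\log\rho_j\le\int\mu\log\mu$. Adding the energy term gives $\limsup_j\KL(\rho_j\|\mu)\le0$.
\end{proof}

\end{document}
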